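\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\labelindent\relax
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage{enumitem}

\newcommand{\real}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ni}{\mathcal{N}_i}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\thmtitle}[1]{\mbox{}\textit{(\textbf{#1}.)}}
\newcommand{\remend}{\hfill$\bullet$}
\renewenvironment{proof}{\textit{Proof:} }{\hfill$\blacksquare$\par}

\newtheorem{theorem}{\textbf{Theorem}}[section]
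\newtheorem{corollary}[theorem]{\textbf{Corollary}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{remark}[theorem]{\textbf{Remark}}

\title{\LARGE \bf Forming Katz Centrality Equilibria in Polynomially Many Rounds: Annealed Local Responses with an Exploration Bonus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Best response dynamics converges in the network formation game in which agents divide budgets among their neighbors to maximize Katz centrality. The known bounds for such local processes are exponential in the number of agents or at least linear in the horizon $H=1/(1-B)$, where $B<1$ is the largest budget. We give a local process whose bound is polynomial in the size of the network and logarithmic in $H$. A revising agent takes a small step toward a smoothed best response to its neighbors' centralities plus an exploration bonus. It needs these scores, its own incoming Katz centrality, and a step size and slowly falling temperature shared by all agents. On any topology with $m$ edges, for arbitrary compact convex budget sets and any fair order of sequential revisions, the process started at the centroids brings all centralities within $\varepsilon$ of equilibrium in $O(m^2\log(mH/\varepsilon))$ rounds. For the original budget sets, severing little-used links gives an exact Nash equilibrium after $O(m^3\log(mH))$ changes of the network. Both bounds extend to every finite discounted Markov decision process with $m$ state--action pairs and rewards in $[0,1]$. For these processes we also show that softmax policy gradient, with exact gradients and an annealed regularizer, needs a number of iterations polynomial in $m$ and $\log(H/\varepsilon)$.
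\end{abstract}
\begin{keywords}
Network formation games, Katz centrality, Bounded rationality, Markov decision processes, Policy gradient.
\end{keywords}

\section{INTRODUCTION}

An equilibrium network is a credible prediction only if the agents can reach it. In the game introduced by Balaji R, Wankhede and Tallapragada~\cite{source}, each agent divides a budget among its permitted out-neighbors and is paid its Katz centrality~\cite{katz}. They prove that all Nash equilibria have the same centralities and that sequential Best Response Dynamics (BRD) converges to them. They give no rate, and they name other budget constraints and agents with limited information and computation as open directions. The difficult regime is the one in which long walks matter. There the largest budget $B$ is close to $1$, and the horizon $H=1/(1-B)$ can be exponential in the length of the input. We ask whether agents that react only to local indices of the current network, in an arbitrary order, can form an equilibrium in polynomially many rounds. We show that they can, for all compact convex budget sets, if they smooth their responses, use an exploration bonus and share a cooling schedule.

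\subsubsection*{Literature review}
BRD for centrality maximization is studied in~\cite{source,castaldo}. Smoothed responses are a standard model of bounded rationality~\cite{mckelvey,hofbauer}. The game of~\cite{source} can be read as a deterministic Markov decision process (MDP) whose states are the players, and general polyhedral budget sets lead to general MDPs. The closest quantitative results therefore come from that field.

Policy iteration solves an MDP with $m$ state--action pairs in $O(mH\log H)$ iterations~\cite{ye11,hmz,scherrer}. The method of~\cite{wu}, which is BRD in cyclic order, has the same dependence on $H$. When $H$ is unrestricted, there are superpolynomial lower bounds for switching one state at a time by fixed priority~\cite{condon}, at random~\cite{fhz} or in round-robin order~\cite{avis}, and for switching all states at once~\cite{fearnley,hollanders}. Zhong and Ye~\cite{zhong} recently proved the last of these even for deterministic MDPs, and speak of a price of algorithmic anarchy. Gradient methods meet a similar obstacle. Softmax policy gradient can take exponential time~\cite{li}, and the bounds for its regularized and preconditioned versions are polynomial in $H$~\cite{agarwal,xiao}.

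Central control avoids this dependence. The simplex method that always selects the globally largest advantage is strongly polynomial for deterministic MDPs~\cite{post}, and fast linear programming solvers cover that case too~\cite{jiang}. Ye's interior point method~\cite{ye05} solves general MDPs in time polynomial in $m$ and $\log H$, by Newton steps that couple all states. Path-following methods cannot be strongly polynomial for general MDPs~\cite{kaul}.

Several of our ingredients are borrowed. The annealed barrier comes from interior point methods~\cite{nesterov}. Small steps and the performance difference identity are used in~\cite{kakade}. Bonuses inversely proportional to occupancy appear in~\cite{hazan,luo,dann}, where the guarantees are polynomial in the horizon; the last two works use them, as we do, to cancel a ratio of occupancies. Our sensitivity lemma is related to the entrywise perturbation bounds for Markov chains in~\cite{ocinneide}. Its one-agent case reflects the linear-fractional formula for centrality in~\cite{source}.

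\subsubsection*{Contributions}
\begin{enumerate}
\item We prove that a smoothed BRD with an exploration bonus and a shared cooling schedule reaches accuracy $\varepsilon$ in $O(m^2\log(mH/\varepsilon))$ rounds of sequential revisions from a central starting point (Theorem~\ref{thm:main}, Corollary~\ref{cor:logit}). In contrast to~\cite{source}, the budget sets may be any compact convex sets. In contrast to~\cite{post,ye05}, nobody selects the movers or computes a joint direction. Allowing $\kappa$ simultaneous revisions costs a factor $\kappa$.

\item For the budget sets of~\cite{source} and for finite discounted MDPs, a local rule for severing links makes the process exact. With sequential revisions, the network changes only $O(m^3\log(mH))$ times in the whole run, for arbitrary real data (Theorem~\ref{thm:exact}). Compared with~\cite{ye11,hmz,scherrer,wu}, the dependence on $H$ is exponentially smaller and the power of $m$ is larger.

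\item Softmax policy gradient with exact gradients, a constant step and our annealed regularizer solves an $n$-state discounted MDP to accuracy $\varepsilon$ in $O(nm^2\log(mH/\varepsilon))$ iterations (Theorem~\ref{thm:pg}). To our knowledge, these are the first bounds polynomial in $m$ and $\log H$ for statewise policy updates or for policy gradient on general MDPs.
\remend
\end{enumerate}

\subsubsection*{Notation}
Vectors and matrices are set in bold, $\one$ is the vector of ones, $\mathbf{e}_j$ is the $j$th unit vector, and $\log$ is the natural logarithm. Interiors, gradients and Hessians on a convex set are taken relative to its affine hull. A function on a product of convex sets is \emph{multi-affine} if it is affine in each factor when the others are fixed. All constants in $O(\cdot)$ are absolute.
\remend

\section{Modeling and Problem Setup}

\subsubsection*{Strategies, budget constraints and centralities}
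There are $n$ agents. Agent $i$ chooses a strategy $\bp_i$ from a nonempty compact convex set $\K_i$ of finite dimension. The strategy determines an allocation $\bw_i(\bp_i)\in\real^n_{\ge0}$, supported on a nonempty set $\Ni$ of out-neighbors in the underlying topology, and a direct payoff $r_i(\bp_i)$. Let $\K:=\prod_i\K_i$. We assume throughout:

\begin{enumerate}[label=\textbf{(SA\arabic*)},wide=\parindent]
\item The maps $\bw_i$ and $r_i$ are affine, and $0\le r_i\le1$.\remend
\item There is $B<1$ with $\one^\top\bw_i\le B$ on $\K_i$ for all $i$.\remend
\end{enumerate}

Put $H:=1/(1-B)$. A profile $\bp\in\K$ induces the network whose adjacency matrix $\bA(\bp)$ has rows $\bw_i(\bp_i)^\top$. Omitting the argument $\bp$, let
\[
\bG:=(\bI-\bA)^{-1}=\sum_{k\ge0}\bA^k,\quad \bc:=\bG\br,\quad \by:=\bG^\top\one .
\]
We call $c_i$ the \emph{centrality} of $i$. We call $y_i$, the total weight of the walks that end at $i$, its \emph{prestige}. Since the row sums of $\bG$ are at most $H$,
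\begin{equation}\label{eq:range}
0\le c_i\le H,\qquad 1\le y_i\le nH .
\end{equation}

The model contains the following cases.
\begin{itemize}
\item \emph{The Katz game with convex budget sets.} Here $\K_i\subset\real^n_{\ge0}$, $\bw_i(\bp_i)=\bp_i$ and $r_i=\one^\top\bw_i$. Then $\bc=\sum_{k\ge1}\bA^k\one$ is Katz centrality.
\item \emph{The original game} of~\cite{source}, with budgets $B_i\le B$. Equilibria exhaust the budgets~\cite{source}, so we take $\K_i$ to be the probability simplex on $\Ni$, with $w_{ij}=B_ip_{ij}$ and $r_i=B_i$.
\item \emph{A discounted MDP.} Agents are states and $\K_i$ is the simplex on the actions at $i$. The vector $\bw_i$ is the discount factor $B$ times the law of the next state, and $r_i$ is the expected reward. Then $\bc$ is the value function.
\end{itemize}

\subsubsection*{Network formation game}
The utility of agent $i$ is $c_i$. The next lemma is standard in dynamic programming; for the original game the characterization of equilibria is due to~\cite{source}. We include the proof to fix notation.

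\begin{lemma}\thmtitle{Equilibria and the gap}\label{lem:eq}
There is a unique $\bc^*\in\real^n$ such that each function
\[
s_i(\bx):=c_i^*-r_i(\bx)-\bw_i(\bx)^\top\bc^*
\]
has minimum $0$ on $\K_i$. Every profile satisfies $\bc(\bp)\le\bc^*$ and
\begin{equation}\label{eq:gap}
\Gamma(\bp):=\one^\top(\bc^*-\bc(\bp))=\sum_i y_i(\bp)s_i(\bp_i).
\end{equation}
Nash equilibria exist and are exactly the profiles with $\Gamma=0$.
\end{lemma}
\begin{proof}
The map $\bv\mapsto(\max_{\bx\in\K_i}[r_i(\bx)+\bw_i(\bx)^\top\bv])_i$ is a $B$-contraction in the maximum norm. Let $\bc^*$ be its fixed point. The vector $(\bI-\bA)(\bc^*-\bc)$ has entries $s_i(\bp_i)\ge0$. This gives $\bc\le\bc^*$ and~\eqref{eq:gap}. Hence profiles with $\Gamma=0$ exist and are equilibria. Conversely, if $i$ deviates to $\bx$ and the new profile is $\bp'$, then $c_i$ changes by $G_{ii}(\bp')[r_i(\bx)+\bw_i(\bx)^\top\bc-c_i]$. As $G_{ii}\ge1$, the centrality vector of an equilibrium is a fixed point of the contraction.
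\end{proof}

Thus $\Gamma\le\varepsilon$ means that every centrality is within $\varepsilon$ of its equilibrium value, and that no deviation, even by a coalition, gains more than $\varepsilon$.

\subsubsection*{Control costs}
Each agent smooths its choices by a cost $F_i$, which is a self-concordant barrier for $\K_i$ with parameter at most $\nu_i$, where $\nu_i\ge1$. Dropping the index, write $\|\bh\|_{\bx}^2:=\bh^\top\nabla^2F(\bx)\bh$, and let $\|\cdot\|^*_{\bx}$ be the dual norm. The function $F$ is smooth and strictly convex on the interior and tends to infinity at the boundary. We use the following standard facts~\cite[Secs.~4.1--4.2]{nesterov}, in which $\bx,\bx'$ are interior and $\varrho:=\|\bx'-\bx\|_{\bx}$.
\begin{enumerate}[label=\textbf{(B\arabic*)},wide=\parindent]
\item\label{B1} If $\|\bh\|_{\bx}\le1$, then $\bx+\bh\in\K_i$. If $\|\bh\|_{\bx}<1$, this point is interior.
\item\label{B2} $(\nabla F(\bx')-\nabla F(\bx))^\top(\bx'-\bx)\ge\varrho^2/(1+\varrho)$. If $\varrho<1$, then $\|\nabla F(\bx')-\nabla F(\bx)\|^*_{\bx}\le\varrho/(1-\varrho)$.
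\item\label{B3} If $\varrho\le1/2$, then $F(\bx')\le F(\bx)+\nabla F(\bx)^\top(\bx'-\bx)+\varrho^2$.
\item\label{B4} $\|\nabla F(\bx)\|_{\bx}^*\le\sqrt\nu$.
\item\label{B5} The number $\xi:=1-\nabla F(\bx)^\top(\bx'-\bx)/\nu$ is positive, and $F(\bx')\ge F(\bx)-\nu\log\xi$.
\end{enumerate}
On a simplex with $d$ vertices, the \emph{logarithmic cost} $-\sum_e\log x_e$ has parameter at most $d$. On a convex body of dimension $d$, the \emph{entropic cost}, which is the convex conjugate of $\bu\mapsto\log\int_{\K_i}e^{\bu^\top\bx}d\bx$, has parameter at most $d$~\cite{bubeck,chewi}. If $\K_i$ is a point, we set $F_i=0$. Finally, let
\[
\lambda_i:=2\nu_i,\qquad M:=\sum_i\lambda_i\ge2n .
\]

\subsubsection*{Network formation process}
At an interior profile $\bp$ and a \emph{temperature} $\mu>0$, the \emph{score} of agent $j$ is
\begin{equation}\label{eq:score}
v_j:=c_j+\mu z_j,\qquad z_j:=\sum_k\lambda_k\frac{G_{jk}}{y_k}.
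\end{equation}
The ratio $G_{jk}/y_k$ is the share of all influence on $k$ that originates at $j$. So the bonus $\mu z_j$ rewards reaching agents that are otherwise hard to reach. Equivalently, $\bv=\bG(\br+\mathbf{b})$ is the centrality vector obtained when each agent $k$ adds $b_k:=\mu\lambda_k/y_k$ to its direct payoff.

Holding the current scores and prestige fixed, agent $i$ values a strategy $\bx$ by the affine function
\begin{equation}\label{eq:ell}
\ell_i(\bx):=\frac{y_i}{\mu}\left[r_i(\bx)+\bw_i(\bx)^\top\bv\right].
\end{equation}
This involves only $\mu$, $y_i$ and the scores of its out-neighbors. Its \emph{smoothed response} $\hat\bp_i$ is the maximizer of $\ell_i-F_i$. Under the \emph{smoothed BRD} with step $\eta$, a revising agent computes $\varrho_i:=\|\hat\bp_i-\bp_i\|_{\bp_i}$. It stays at $\bp_i$ if $\varrho_i<1/5$, and otherwise it makes the \emph{move}
\begin{equation}\label{eq:sbrd}
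\bp_i\ \leftarrow\ \bp_i+\frac{\eta}{\varrho_i}(\hat\bp_i-\bp_i).
\end{equation}
With the entropic cost, $\hat\bp_i$ is the mean of the logit choice density, proportional to $e^{\ell_i}$ on $\K_i$. In the original game with the logarithmic cost,
\[
\hat w_{ij}=\frac{\mu}{y_i(\zeta-v_j)},\qquad
\varrho_i^2=\sum_{j\in\Ni}\Big(\frac{\hat w_{ij}}{w_{ij}}-1\Big)^2,
\]
where $\zeta>\max_{j\in\Ni}v_j$ is such that $\sum_j\hat w_{ij}=B_i$.

At each time step, an arbitrary set of at most $\kappa$ agents revises. The sets may depend on the history, and $\kappa=1$ is the sequential case. A \emph{round} is a block of consecutive steps in which every agent revises at least once. The order is \emph{fair}, meaning that time divides into infinitely many rounds. Rounds are grouped into \emph{stages} $\tau=0,1,\dots$, and the temperature in stage $\tau$ is $\mu_\tau:=2^{-\tau}H$.

\subsubsection*{Objectives}
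We want to bound the number of rounds until $\Gamma\le\varepsilon$ by a polynomial in $M$ and $\log(H/\varepsilon)$, for every fair order. We then want to reach an exact equilibrium, and to obtain a similar bound for gradient play.

\section{Analysis of the Game and Smoothed BRD}

The analysis has two parts. Every move lowers a potential by an amount that does not depend on $H$, and a profile at which nobody moves nearly minimizes that potential. The potential is
\[
U_\mu(\bp):=V_\mu(\bp)+\sum_iF_i(\bp_i),\quad
V_\mu:=\frac{\Gamma}{\mu}-\sum_i\lambda_i\log y_i .
\]
The function $V_\mu$ is defined on all of $\K$, and $U_\mu$ on its interior.

We treat a class of rules at once. Let $\bg_i:=\nabla\ell_i-\nabla F_i(\bp_i)$, and call agent $i$ \emph{content} if $\|\bg_i\|^*_{\bp_i}\le1/3$. A revision is \emph{admissible} if the agent either stays and is content, or moves to $\bp_i+\eta\bh_i$ with
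\begin{equation}\label{eq:adm}
\|\bh_i\|_{\bp_i}\le1,\qquad \bg_i^\top\bh_i\ge1/6 .
\end{equation}

\begin{lemma}\thmtitle{Smoothed BRD follows the potential}\label{lem:pot}
At every interior profile, $\nabla_{\bp_i}U_\mu=-\bg_i$. Every revision of the smoothed BRD is admissible.
\end{lemma}
\begin{proof}
We have $\Gamma=\one^\top\bc^*-\by^\top\br$ and $d\by^\top=\by^\top(d\bA)\bG$. Therefore
\[
-\mu\,dV_\mu=\by^\top d\br+d\by^\top(\br+\mathbf{b})=\by^\top[d\br+(d\bA)\bv].
\]
Comparison with~\eqref{eq:ell} proves the first claim. Next, $\nabla\ell_i=\nabla F_i(\hat\bp_i)$, so~\ref{B2} applies to $\bg_i$. If $\varrho_i<1/5$, it gives $\|\bg_i\|^*_{\bp_i}<1/4$. Otherwise $\bh_i=(\hat\bp_i-\bp_i)/\varrho_i$ satisfies $\bg_i^\top\bh_i\ge\varrho_i/(1+\varrho_i)\ge1/6$.
\end{proof}

Derivatives of centralities can be of order $H^2$, so a direct smoothness estimate would force very small steps. The next lemma shows that \emph{relative} changes of the gap and of prestige are controlled without reference to $H$.

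\begin{lemma}\thmtitle{Sensitivity is independent of the horizon}\label{lem:sens}
Let $\Delta:=\det(\bI-\bA)$, and let $Q$ be $\Gamma$ or one of the $y_i$.
\begin{enumerate}
\item On $\K$, the function $\Delta$ is positive and multi-affine, and $Q\Delta$ is nonnegative and multi-affine.
\item Let $\bh=(\bh_i)_i$ have at most $\sigma$ nonzero blocks, with $\bp_i\pm\bh_i\in\K_i$ for all $i$. Let $Q'$ be the derivative of $Q$ at $\bp$ along $\bh$. If $\eta>0$ and $t:=\sigma\eta\le1/10$, then $|\eta Q'|\le2tQ(\bp)$ and
\[
|Q(\bp+\eta\bh)-Q(\bp)-\eta Q'|\le5t^2Q(\bp).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Row $i$ of $\bI-\bA$ is affine in $\bp_i$ and does not depend on the other strategies. So $\Delta$ is multi-affine. It is positive because $\det(\bI-x\bA)\ne0$ for $x\in[0,1]$. By Cramer's rule, $y_i\Delta$ is the sum of the cofactors along row $i$. It is thus multi-affine and independent of $\bp_i$. By~\eqref{eq:gap}, $\Gamma\Delta=\sum_i(y_i\Delta)s_i(\bp_i)$ is multi-affine too. This proves Claim~1.

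Let $P$ be any nonnegative multi-affine function on $\K$, and let $S$ index the nonzero blocks of $\bh$. For $\bx\in[-1,1]^n$, expand
\[
P\big((\bp_i+x_i\bh_i)_i\big)=\sum_{T\subseteq S}a_T\prod_{i\in T}x_i .
\]
The coefficient $a_T$ is the average over $\bx\in\{-1,1\}^n$ of the left side times $\prod_{i\in T}x_i$. Since $P\ge0$, we get $|a_T|\le a_\varnothing=P(\bp)$. In particular, Claim~2 is trivial if $Q(\bp)=0$. If $P(\bp)>0$, then
\[
P(\bp+\eta\bh)/P(\bp)=1+a+b,
\]
where $a$ is the term linear in $\eta$, $|a|\le t$, and $|b|\le(1+\eta)^\sigma-1-t\le t^2$.

Let $a,b$ belong to $Q\Delta$ and $a',b'$ to $\Delta$. Then $\eta Q'/Q(\bp)=a-a'$, and
\[
\frac{1+a+b}{1+a'+b'}-1-(a-a')=\frac{b-b'-(a-a')(a'+b')}{1+a'+b'}.
\]
The right side has absolute value at most $(4t^2+2t^3)/(1-t-t^2)\le5t^2$.
\end{proof}

\begin{lemma}\thmtitle{Every move makes progress}\label{lem:descent}
Let $0<\eta\le1/(900\kappa M)$, and let $\bp$ be interior with $\Gamma(\bp)\le12M\mu$. If $\sigma\le\kappa$ agents make admissible moves at $\bp$, then the new profile is interior and $U_\mu$ decreases by at least $\sigma\eta/12$.
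\end{lemma}
\begin{proof}
By~\ref{B1}, the new profile is interior and Lemma~\ref{lem:sens} applies with $t=\sigma\eta$. By Lemma~\ref{lem:pot} and~\eqref{eq:adm}, the first-order change of $U_\mu$ is at most $-t/6$. We bound the three remainders from above.

The remainder of $\Gamma/\mu$ is at most $60Mt^2$. The relative change $x$ of $y_i$ satisfies $|x|\le2t+5t^2\le5t/2$, so $\log(1+x)\ge x-x^2$. The remainder of $-\log y_i$ is therefore at most $5t^2+25t^2/4\le12t^2$. By~\ref{B3}, the remainder of $\sum_iF_i$ is at most $\sigma\eta^2\le Mt^2$. The total is at most $73Mt^2\le73t/900\le t/12$.
\end{proof}

We turn to profiles at which nobody moves. For a fixed interior profile $\bp$ and temperature $\mu$, define
\begin{align}
D_i(\bx)&:=\lambda_i+\ell_i(\bp_i)-\ell_i(\bx)\notag\\
&\phantom{:}=\frac{y_i}{\mu}\left[v_i-r_i(\bx)-\bw_i(\bx)^\top\bv\right].\label{eq:D}
\end{align}
The two expressions agree because $\bv=\br+\mathbf{b}+\bA\bv$.

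\begin{lemma}\thmtitle{Comparison with any other profile}\label{lem:compare}
Let $\bp'\in\K$, $\rho_i:=y_i(\bp')/y_i(\bp)$ and $u:=(\Gamma(\bp')-\Gamma(\bp))/(M\mu)$. Then
\begin{equation}\label{eq:identity}
\sum_i\rho_iD_i(\bp_i')=M(1+u).
\end{equation}
If $D_i(\bp_i')>0$ for all $i$, then
\begin{multline}\label{eq:jensen}
V_\mu(\bp')-V_\mu(\bp)-\sum_i\lambda_i\log\frac{3D_i(\bp'_i)}{\lambda_i}\\
\ge M[u-\log(1+u)-\log3]\ge-M\log3 .
\end{multline}
\end{lemma}
\begin{proof}
By~\eqref{eq:D}, $\mu$ times the left side of~\eqref{eq:identity} is
\[
\by(\bp')^\top[(\bI-\bA(\bp'))\bv-\br(\bp')]=\one^\top\bv-\one^\top\bc(\bp').
\]
Also $\one^\top\bv=\one^\top\bc(\bp)+\mu M$ by~\eqref{eq:score}. This gives~\eqref{eq:identity}. The left side of~\eqref{eq:jensen} equals $Mu-\sum_i\lambda_i\log(3\rho_iD_i(\bp_i')/\lambda_i)$. Now apply Jensen's inequality with weights $\lambda_i/M$ and use~\eqref{eq:identity}.
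\end{proof}

The ratios $\rho_i$ can be of order $H$, but we will never need to bound them. Call $\bp$ \emph{certified} at $\mu$ if, for all $i$ and all interior $\bx\in\K_i$,
\begin{equation}\label{eq:cert}
D_i(\bx)>0,\quad F_i(\bp_i)-F_i(\bx)\le\lambda_i\log\frac{3D_i(\bx)}{\lambda_i}.
\end{equation}

\begin{lemma}\thmtitle{Content agents certify the profile}\label{lem:content}
If all agents are content at $\bp$, then $\bp$ is certified.
\end{lemma}
\begin{proof}
Fix an agent and drop its index. Let $\varrho=\|\hat\bp-\bp\|_{\bp}$. By~\ref{B2}, $\varrho^2/(1+\varrho)\le\bg^\top(\hat\bp-\bp)\le\varrho/3$, so $\varrho\le1/2$. By~\ref{B4}, $|\nabla F(\bp)^\top(\hat\bp-\bp)|\le\nu/2$. Convexity of $F$ and the identity $\nabla\ell=\nabla F(\bp)+\bg$ give
\[
F(\bp)-F(\hat\bp)\le\frac\nu2,\qquad \ell(\hat\bp)-\ell(\bp)\le\frac\nu2+\frac16\le\frac{2\nu}3 .
\]
For interior $\bx$, put $\xi:=1+(\ell(\hat\bp)-\ell(\bx))/\nu$. Since $\nabla F(\hat\bp)=\nabla\ell$, property~\ref{B5} gives $\xi>0$ and $F(\hat\bp)-F(\bx)\le\nu\log\xi$. Moreover $D(\bx)\ge\nu(\xi+1/3)\ge\nu\sqrt\xi>0$. Hence
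\[
F(\bp)-F(\bx)\le\frac\nu2+2\nu\log\frac{D(\bx)}{\nu}=\lambda\log\frac{2e^{1/4}D(\bx)}{\lambda},
\]
and $2e^{1/4}<3$.
\end{proof}

Two further terms describe the end and the start of a stage. An interior profile $\bq$ is \emph{settled} at $\mu$ if
\[
\Gamma(\bq)\le4M\mu,\qquad U_\mu(\bq)\le\inf U_\mu+2M .
\]
Given an interior initial profile $\bp(0)$, put
\begin{gather*}
\Lambda:=\sum_i\big(F_i(\bp_i(0))-\min F_i\big),\\
C_0:=\Lambda+M+M\log(nH),\qquad C_\tau:=6M\quad(\tau\ge1).
\end{gather*}
An interior profile $\bq$ is \emph{ready} for stage $\tau$ if $U_{\mu_\tau}(\bq)\le\inf U_{\mu_\tau}+C_\tau$ and $\Gamma\le12M\mu_\tau$ on the sublevel set $\{U_{\mu_\tau}\le U_{\mu_\tau}(\bq)\}$.

\begin{lemma}\thmtitle{From one stage to the next}\label{lem:stage}
\begin{enumerate}
\item If $\bp$ is certified at $\mu$, then $\Gamma(\bp)\le M\mu$, and every interior $\bq$ with $U_\mu(\bq)\le U_\mu(\bp)$ is settled at $\mu$.
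\item The profile $\bp(0)$ is ready for stage $0$. A profile that is settled at $\mu_\tau$ is ready for stage $\tau+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
By continuity, $D_i\ge0$ on $\K_i$. Taking an equilibrium for $\bp'$ in~\eqref{eq:identity} gives $\Gamma(\bp)\le M\mu$. For interior $\bp'$, combine~\eqref{eq:jensen} and~\eqref{eq:cert} to get
\[
U_\mu(\bp')-U_\mu(\bp)\ge M[u-\log(1+u)-\log3].
\]
The right side is always at least $-2M$, and it is positive for $u\ge3$. This proves Claim~1.

By~\eqref{eq:range}, $0\le\Gamma/\mu_0\le n\le M$ and $0\le\log y_i\le\log(nH)$ on all of $\K$. So $\bp(0)$ is ready. Now let $\bq$ be settled at $2\mu$. Since $U_\mu=U_{2\mu}+\Gamma/(2\mu)$, every interior $\bp'$ satisfies
\begin{align*}
U_\mu(\bp')&\ge U_{2\mu}(\bq)-2M+\Gamma(\bp')/(2\mu)\\
&\ge U_\mu(\bq)-6M+\Gamma(\bp')/(2\mu).
\end{align*}
Both parts of readiness follow.
\end{proof}

We can now prove the main result. Let
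\[
T_\tau:=\lfloor12C_\tau/\eta\rfloor+1 .
\]

\begin{theorem}\thmtitle{Convergence in polynomially many rounds}\label{thm:main}
Let $\eta=1/(900\kappa M)$, let $\bp(0)$ be interior, and let stage $\tau$ consist of at least $T_\tau$ rounds. Suppose that at most $\kappa$ agents revise at each step and that all revisions are admissible, as they are under the smoothed BRD. Then stage $\tau$ contains fewer than $T_\tau$ moves, and $\Gamma\le12M\mu_\tau$ throughout it. If each stage has exactly $T_\tau$ rounds, then for every $\varepsilon\in(0,1/2]$ we have $\Gamma\le\varepsilon$ at all times after
\[
O\big(\kappa M^2\log(MH/\varepsilon)+\kappa M\Lambda\big)
\]
rounds.
\end{theorem}
\begin{proof}
We show by induction that each stage starts at a ready profile. Lemma~\ref{lem:stage} gives this for stage $0$. Suppose it holds for stage $\tau$, and write $\mu=\mu_\tau$.

As long as $U_\mu$ does not exceed its value at the start of the stage, we have $\Gamma\le12M\mu$, and Lemma~\ref{lem:descent} applies to the next step. So $U_\mu$ never increases during the stage, the bound on $\Gamma$ holds throughout, and there are at most $12C_\tau/\eta<T_\tau$ moves.

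Some round of the stage therefore contains no move. In that round every agent revises at the same profile $\bp$ and stays. All agents are then content, and $\bp$ is certified by Lemma~\ref{lem:content}. The last profile of the stage has potential at most $U_\mu(\bp)$. By Lemma~\ref{lem:stage} it is settled, and hence ready for stage $\tau+1$.

Finally, $\Gamma\le\varepsilon$ from stage $J=\lceil\log_2(12MH/\varepsilon)\rceil$ on. This stage begins after $T_0+(J-1)T_1$ rounds.
\end{proof}

\begin{corollary}\thmtitle{Katz games and MDPs}\label{cor:logit}
With the step and the shortest stages allowed in Theorem~\ref{thm:main}, the smoothed BRD reaches $\Gamma\le\varepsilon$ in $O(\kappa m^2\log(mH/\varepsilon))$ rounds in both of the following cases.
\begin{enumerate}
\item The Katz game with compact convex budget sets on a topology with $m$ edges, with entropic costs, started at the centroids.
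\item The original game on $m$ edges, or a discounted MDP with $m$ state--action pairs, with logarithmic costs, started at the uniform strategies.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case $\dim\K_i\le|\Ni|$, so we may take $\nu_i=|\Ni|$. In the second, let $\nu_i$ be the number of vertices of $\K_i$. In both cases $M=2m$. The starting point minimizes every $F_i$, so $\Lambda=0$.
\end{proof}

If every window of some known length is a round, the temperature can be a function of time alone. Nobody has to detect that the others have stopped moving.

\begin{remark}\thmtitle{Inexact information}
Suppose that agent $i$ has only an estimate $\tilde\bg_i$ with $\|\tilde\bg_i-\bg_i\|^*_{\bp_i}\le1/12$. Let it stay if $\|\tilde\bg_i\|^*_{\bp_i}\le1/4$, and otherwise move along the direction of unit local norm that maximizes $\tilde\bg_i^\top\bh_i$. This is admissible, since $1/4+1/12=1/3$ and $1/4-1/12=1/6$. So Theorem~\ref{thm:main} tolerates adversarial errors of this size.\remend
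\end{remark}

\section{About Exact Equilibria and Gradient Play}

In this section, $\K_i$ is the probability simplex on a finite set $\E_i$ of \emph{links}, with the logarithmic cost. This covers the original game and discounted MDPs. Let $\nu_i=|\E_i|$ and $m=\sum_i\nu_i\ge2$, so that $M=2m$. We identify $e\in\E_i$ with a vertex of $\K_i$ and write $p_e$ for its probability. Its \emph{slack} is $s_e:=s_i(e)$ and its \emph{traffic} is $f_e:=y_ip_e$. By~\eqref{eq:gap},
\begin{equation}\label{eq:traffic}
\Gamma=\sum_ef_es_e .
\end{equation}
So a link is used in some equilibrium exactly when its slack is zero. We first sharpen Lemma~\ref{lem:content}, in a form that also applies after links have been removed.

\begin{lemma}\thmtitle{Certificates on a simplex}\label{lem:simplex}
Let agent $i$ have at most $\nu_i$ links. Suppose there is $\zeta\le\ell_i(\bp_i)+4\nu_i/3$ such that
\begin{equation}\label{eq:zeta}
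1+p_e(\ell_i(e)-\zeta)\le1/3\quad\text{for all its links }e .
\end{equation}
Then every $\bx\in\K_i$ satisfies
\begin{gather}
D_i(\bx)\ge\frac23\Big(\nu_i+\sum_e\frac{x_e}{p_e}\Big),\label{eq:Dlow}\\
\sum_{e:\,x_e>0}\log\frac{x_e}{p_e}\le\lambda_i\log\frac{3D_i(\bx)}{\lambda_i}.\label{eq:face}
\end{gather}
In particular~\eqref{eq:cert} holds. Such a $\zeta$ exists if $i$ is content.
\end{lemma}
\begin{proof}
By~\eqref{eq:zeta}, $\zeta-\ell_i(e)\ge2/(3p_e)$. Substituting this in
\[
D_i(\bx)=2\nu_i+\ell_i(\bp_i)-\zeta+\sum_ex_e(\zeta-\ell_i(e))
\]
gives~\eqref{eq:Dlow}. Pad the positive ratios $x_e/p_e$ with ones to obtain a list of $\lambda_i$ numbers. Their sum is at most $2\nu_i+\sum_ex_e/p_e\le3D_i(\bx)$. The inequality of arithmetic and geometric means now gives~\eqref{eq:face}.

On the simplex, the dual norm is
\[
(\|\bg_i\|^*_{\bp_i})^2=\min_\zeta\sum_e\big[1+p_e(\ell_i(e)-\zeta)\big]^2 .
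\]
If $i$ is content, each bracket lies in $[-1/3,1/3]$ at the minimizing $\zeta$. This gives~\eqref{eq:zeta}, and summing the brackets gives $\zeta-\ell_i(\bp_i)\le4\nu_i/3$.
\end{proof}

The \emph{smoothed BRD with severing} adds one local rule. At the end of each stage, every agent permanently removes its links of traffic below $1/(20m)$ and rescales the other probabilities to sum to one. It continues with the logarithmic cost of its remaining links. The numbers $\nu_i$ and $\lambda_i$ keep their initial values. Let $s_{\min}$ be the least positive slack, or $\infty$ if there is none.

\begin{theorem}\thmtitle{Exact equilibrium after polynomially many changes}\label{thm:exact}
Run the smoothed BRD with severing from the uniform strategies, with $\eta$ and the stages as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item After the first stage with $\mu_\tau<s_{\min}/(40m^2)$, the profile is always a Nash equilibrium. The remaining links are exactly those used in some equilibrium.
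\item The whole run contains $O(\kappa m^3\log(mH))$ moves and at most $m$ removals.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The induction.} We show that each stage starts with all links of zero slack present, at a profile that is ready in the game on the remaining links. That game then has the same $\bc^*$ and $\Gamma$ as the full game.

Assume this for a stage with temperature $\mu$. As in Theorem~\ref{thm:main}, some round of the stage has no move. The smoothed BRD depends only on the profile and on $\mu$, so nobody moves in the rest of the stage. Its last profile $\bp$ is therefore one at which all agents are content. In particular, $\Gamma(\bp)\le M\mu$ and Lemma~\ref{lem:simplex} applies.

\emph{Links of zero slack survive.} Let $e\in\E_i$ have $s_e=0$, and choose an equilibrium $\bp'$ with $\bp_i'=e$. All terms in~\eqref{eq:identity} are nonnegative and their sum is at most $M$. Since $\rho_i\ge1/y_i$, inequality~\eqref{eq:Dlow} gives $2/(3f_e)\le M$. So $f_e\ge1/(3m)$, and $e$ is kept.

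\emph{Severing is a small perturbation.} Mark quantities after the removals by a bar. The removed links have total traffic at most $1/20$. As $y_i\ge1$, each remaining link has $p_e\le\bar p_e\le\frac{20}{19}p_e$. By (SA2),
\[
\|\by^\top(\bar\bA-\bA)\|_1\le\sum_iy_i\|\bar\bp_i-\bp_i\|_1\le1/10 .
\]
Now $\bar\by^\top-\by^\top=\by^\top(\bar\bA-\bA)\bar\bG$ and $0\le\bar G_{jk}\le\bar y_k$. Hence $|\bar y_k-y_k|\le\bar y_k/10$ for all $k$. With~\eqref{eq:traffic}, this gives
\begin{equation}\label{eq:sever}
\Gamma(\bar\bp)\le1.2\,\Gamma(\bp),\qquad \log(y_k/\bar y_k)\le0.1 .
\end{equation}

Let $\bar U(\bx):=V_\mu(\bx)-\sum_e\log x_e$, with the sum over the remaining links. This is the potential of the reduced game, and the formula also makes sense at $\bp$. By~\eqref{eq:jensen} and~\eqref{eq:face}, $\bar U(\bx)\ge\bar U(\bp)-M\log3$ for every interior profile $\bx$ of the reduced game. By~\eqref{eq:sever}, $\bar U(\bar\bp)\le\bar U(\bp)+0.3M$ and $\Gamma(\bar\bp)\le1.2M\mu$. Thus $\bar\bp$ is settled at $\mu$ in the reduced game. Lemma~\ref{lem:stage} completes the induction.

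\emph{Claim 1.} At the end of stage $\tau$ we have $f_es_e\le M\mu_\tau$. So a link $e$ with $s_e>0$ is gone after the first stage with $s_e/\mu_\tau>20mM=40m^2$. Once all such links are gone, $\Gamma=0$.

\emph{Claim 2.} Let $\bq^\tau$ be the first profile of stage $\tau$ and $\bp^\tau$ its last profile before severing. Let $U^\tau$ be the potential in this stage, and put $X_\tau:=\Gamma(\bp^\tau)/\mu_\tau$. The stage has at most $(12/\eta)[U^\tau(\bq^\tau)-U^\tau(\bp^\tau)]$ moves. Severing does not increase the logarithmic costs, and the temperature is then halved. So~\eqref{eq:sever} gives
\[
U^{\tau+1}(\bq^{\tau+1})-U^\tau(\bp^\tau)\le1.4X_\tau+0.1M\chi_\tau,
\]
where $\chi_\tau$ is $1$ if a link is removed and $0$ otherwise. We also have $\sum_\tau\chi_\tau\le m$, $U^0(\bq^0)\le M+m\log m$ and $U^\tau\ge-M\log(nH)$. By telescoping, the total number of moves is at most
\[
\frac{12}{\eta}\Big[O\big(m^2+m\log(mH)\big)+1.4\sum_\tau X_\tau\Big].
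\]

It remains to bound the last sum. By~\eqref{eq:traffic}, a link with $s_e>0$ contributes at most $\min\{M,\,nHs_e/\mu_\tau\}$ to $X_\tau$. The ratio $s_e/\mu_\tau$ doubles with each stage. The stages with $nHs_e/\mu_\tau\le M$ therefore contribute at most $2M$ in total. By the proof of Claim~1, the link is present in at most $2+\log_2(20mnH)$ other stages. Summing over links gives $\sum_\tau X_\tau=O(m^2\log(mH))$.
\end{proof}

The bound in Claim~2 does not depend on how nearly the agents' options are tied. Near ties only add stages in which the network, and hence $\bc$, $\by$ and $\mathbf{z}$, do not change.

\begin{remark}\thmtitle{Rational budgets}
In the original game, let the budgets be ratios of $L$-bit integers, and let $B=\max_iB_i$. Then $H\le2^L$. At an equilibrium with one link per agent, clear the denominators in $(\bI-\bA)\bc^*=\br$. The resulting integer matrix has determinant at most $2^{n(L+1)}$, so Cramer's rule gives $s_{\min}\ge2^{-L-n(L+1)}$. With stages of exactly $T_\tau$ rounds, an exact equilibrium is thus reached in $O(\kappa m^2nL)$ rounds, idle ones included.\remend
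\end{remark}

We finally consider agents that compute no response and simply follow a gradient. No links are severed. Write $p_e=e^{\theta_e}/\sum_{e'\in\E_i}e^{\theta_{e'}}$ for $e\in\E_i$. In each iteration, all agents perform the update $\theta_e\leftarrow\theta_e+\alpha\gamma_e$, where
\begin{equation}\label{eq:pg}
\gamma_e:=1-\nu_ip_e+p_e\big(\ell_i(e)-\ell_i(\bp_i)\big).
\end{equation}
By Lemma~\ref{lem:pot} and the chain rule, $\gamma_e=-\partial U_\mu/\partial\theta_e$. So this is ordinary softmax policy gradient ascent on
\[
\frac1\mu\sum_ic_i+\sum_e\log p_e+\sum_i\lambda_i\log y_i .
\]
The first two terms form a regularized objective of the kind studied in~\cite{agarwal}. The third produces the bonus.

\begin{theorem}\thmtitle{Policy gradient with logarithmic dependence on the horizon}\label{thm:pg}
Start at $\boldsymbol\theta=\mathbf{0}$ and let $\alpha=1/(200nM)$. Let stage $\tau$ consist of $\lfloor18C_\tau/\alpha\rfloor+1$ iterations of~\eqref{eq:pg} at temperature $\mu_\tau$. Then $\Gamma\le12M\mu_\tau$ throughout stage $\tau$. In particular, for $\varepsilon\in(0,1/2]$, we have $\Gamma\le\varepsilon$ after $O(nm^2\log(mH/\varepsilon))$ iterations.
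\end{theorem}
\begin{proof}
We may assume that $\Gamma$ is not identically zero. Let $Q$ be $\Gamma$ or some $y_i$. By Claim~1 of Lemma~\ref{lem:sens},
\[
Q=\frac{\sum_\pi(Q\Delta)(\pi)\exp(\sum_i\theta_{\pi_i})}{\sum_\pi\Delta(\pi)\exp(\sum_i\theta_{\pi_i})},
\]
where $\pi$ ranges over $\prod_i\E_i$. The terms of the numerator and of the denominator are nonnegative, so they define two probability distributions of $\pi$.

Differentiate in $\boldsymbol\theta$ along a vector $\bu$. Then $(\log Q)'$ is the difference of the two means of $\sum_iu_{\pi_i}$, and $(\log Q)''$ is the difference of its two variances. Since $|\sum_iu_{\pi_i}|\le\sqrt n\|\bu\|_2$,
\[
|(\log Q)'|\le2\sqrt n\|\bu\|_2,\qquad |(\log Q)''|\le n\|\bu\|_2^2,
\]
and so $Q''\le5n\|\bu\|_2^2Q$. The gradient of $-\sum_e\log p_e$ has entries $\nu_ip_e-1$, and hence norm at most $m$. Its second derivative is $\sum_i\nu_i\operatorname{Var}_{e\sim\bp_i}(u_e)\le m\|\bu\|_2^2$.

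Suppose that $\Gamma\le12M\mu$ at the current point. These bounds give $\|\boldsymbol\gamma\|_2\le27\sqrt nM$. Along the step $\bu=\alpha\boldsymbol\gamma$, the function $\log\Gamma$ grows by at most $0.27$, so $\Gamma\le16M\mu$ on the whole segment. On that segment $U_\mu''\le82nM\|\bu\|_2^2\le\|\bu\|_2^2/\alpha$. The iteration therefore lowers $U_\mu$ by at least $\alpha\|\boldsymbol\gamma\|_2^2/2$.

If stage $\tau$ starts at a ready profile, this applies to all its iterations. Not all of them can lower the potential by $\alpha/18$. So at some iterate $\gamma_e\le1/3$ for every $e$. This is~\eqref{eq:zeta} with $\zeta=\ell_i(\bp_i)+\nu_i$, and the iterate is certified by Lemma~\ref{lem:simplex}. By Lemma~\ref{lem:stage}, the stage ends at a profile that is ready for the next one. The count of iterations follows as in Theorem~\ref{thm:main}, with $\Lambda=0$.
\end{proof}

\section{An Example}

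A two-agent instance of the original game shows what the bonus does. Let $H\ge8$. Agent $1$ has budget $B_1=1-1/H$ and may link to both agents. Agent $2$ has budget $1-2/H$ and may link only to itself. If agent $1$ gives a fraction $q$ of its budget to agent $2$, then
\[
y_1=\frac{1}{1-B_1(1-q)}\le\frac1q,\quad c_1-c_2=\frac{y_1}2,\quad \Gamma=\frac{H-y_1}{2}.
\]
At $q=1/2$, the logarithmic cost gives
\[
\|\bg_1\|^*_{\bp_1}=\frac{y_1B_1|v_1-v_2|}{\sqrt8\,\mu}.
\]

Without the bonus, that is with $\bv=\bc$, this is at most $1/\mu$. Both agents would then be content at $\mu=3$, although $\Gamma\ge H/2-1$ is arbitrarily large. The bound $\Gamma\le M\mu$ would fail. With the bonus, $z_1\ge\lambda_1=4$ and $z_2\le\lambda_2=2$. The displayed norm then exceeds $1/3$ at every temperature, and agent $1$ must move toward its equilibrium link.

The example also shows that the factor $\log H$ is necessary for admissible rules. A move leaves at least the fraction $1-\eta$ of $q$, while $\Gamma\le H/4$ requires $q\le2/H$. Starting from $q=1/2$, this takes at least $\log(H/4)/(2\eta)$ moves.

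\section{Conclusion}

Agents that take small steps toward smoothed responses, with an exploration bonus and a shared cooling schedule, approach the equilibrium of the Katz centrality game in a number of rounds polynomial in the size of the network and in $\log(H/\varepsilon)$. This holds for every fair order of revision, for all compact convex budget sets with budgets below one, and for discounted MDPs. On simplices, severing little-used links makes the outcome exact. We count rounds and evaluations of the current network in real arithmetic, and claim no speedup over central solvers. The process uses two indices that BRD does not, prestige and the bonus, and a move need not raise the mover's own centrality. We do not know whether a comparably simple rule based only on true centralities achieves such a bound for general budget sets, or whether the shared temperature can be dispensed with.

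\end{document}
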